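\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Asymptotic Limits on Inference of Entropies of Variables with Nearly Dirichlet Zipf Plots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At unknown cardinality, the NSB entropy estimator extrapolates the Zipf plot of a Dirichlet process with concentration $\kappa$. We suppose that the slope of this plot is correct only to a relative accuracy $\epsilon$, where $\kappa^{-1/2+c}\le\epsilon\le1/2$ for some $c>0$, and calculate the minimax error of entropy estimation from $N$ samples as $\kappa\to\infty$. For fixed $\epsilon$ and $N=\kappa^\alpha$, $0<\alpha<1$, the error is a staircase in $\alpha$, which we find exactly away from its jumps. For $N=\kappa^{1+o(1)}$ it is asymptotic to
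\[
 \frac{7\zeta(3)}{4}\;
 \frac{\epsilon\,\arsinh\sqrt{\kappa/N}}{\sqrt{1+N/\kappa}\;\ln(\epsilon^2\kappa)}\,.
\]
If $\epsilon\to0$ more slowly than any power of $\kappa$, the closed form NSB estimate is asymptotically minimax in probability for $1/2<\alpha<2/3$, and is not for $2/3<\alpha<1$.
\end{abstract}

\section{Introduction}

Samples of a discrete variable with entropy $S$ may start to coincide when their number, $N$, is only about $e^{S/2}$. Ma used this to measure entropies of uniform distributions \cite{ma}. Nemenman \cite{n02,n11} obtained a similar estimate from the Bayesian method of Nemenman, Shafee, and Bialek (NSB) \cite{nsb} by sending the cardinality $K$ to infinity. With $\Delta$ coincidences, its posterior error bar is about $\Delta^{-1/2}$. The estimate relies on the shape of the rank ordered (Zipf) plot typical of Dirichlet priors, and Ref.~\cite{n02} warns against distributions with much longer tails. Later work enlarged the family of priors \cite{app} and identified the statistics that drive the resulting estimators \cite{hrn}. Suppose, however, that the tail is not long, and that the whole plot is nearly what NSB expects. How much better than NSB can one do?

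Known minimax results do not answer this. For arbitrary distributions on $K$ outcomes, or bins, order $K/\ln K$ samples are needed \cite{vv}, and the optimal error is of order $K/(N\ln K)+\ln K/\sqrt N$ \cite{wy,jvhw}. The rates under a bound on the entropy still involve $K$ \cite{hjw}. For general convex classes, Polyanskiy and Wu express the risk through a modulus of continuity \cite{pw1}, which then has to be evaluated. All of these results hold up to constant factors, and none imposes a Dirichlet shape on the hard distributions.

We will find the optimal error, with its constant, when the slope of the Zipf plot is within a factor $1\pm\epsilon$ of the Dirichlet one and the entropy is large. For fixed $\epsilon\le1/2$, however small, the error can vanish if and only if $N\ge e^{(1-o(1))S}$. So excluding long tails does not secure the error bar $\Delta^{-1/2}$, for NSB or for any other method. Still, for slowly vanishing $\epsilon$, the NSB formula cannot be improved to leading order when $N=e^{\alpha S}$ and $1/2<\alpha<2/3$. Beyond this range the optimal error falls in steps. For $N=e^{(1+o(1))S}$ the steps merge into the closed form quoted in the abstract, which is our main result.

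Several tools are borrowed. Matching moments to hide a property from low order coincidences goes back to Refs.~\cite{rrss,pv}, and the same sample size exponents govern R\'enyi entropies of integer order \cite{aost,sk}. The pairing of moment matching with polynomial approximation follows Refs.~\cite{wy,jvhw}. Polyanskiy and Wu used Laguerre functions to diagonalize Poisson sampling around a gamma prior in their work on empirical Bayes \cite{pw2}, and Eq.~(\ref{diag}) below is a version of that identity. Approximation in the mean by interpolation, with a square wave as the witness of optimality, is classical, see Ref.~\cite{nik}. Our contribution is the explicit pair, an estimator and a family of hard distributions, whose errors match.

\section{Summary of the NSB assumptions}

Let $\bq=\{q_i\}$ be a distribution on countably many bins, with entropy $S=-\sum q_i\ln q_i$. Let $n_i$ be the counts in $N$ independent samples, and let $\Delta$ be $N$ minus the number of occupied bins. NSB averages over symmetric Dirichlet priors with parameter $\beta$. As $K\to\infty$ with $\kappa=K\beta$ fixed, each of them becomes a Dirichlet process. In this limit, and for $\Delta\ll N$, Ref.~\cite{n02} finds the estimate
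\begin{equation}
 \widehat S_{\rm NSB}=C_\gamma-\ln2+2\ln N-\psi_0(\Delta)
 \label{nsb}
\end{equation}
with posterior variance $\psi_1(\Delta)$. Here $C_\gamma$ is Euler's constant, and $\psi_m$ are the polygamma functions.

Write $x_i=\kappa q_i$ and $\av f=\int_0^\infty f(x)e^{-x}dx$. For large $\kappa$, a Dirichlet process has about $\kappa e^{-x}$ bins per unit of $\ln x$. This is the inverse slope of its semilogarithmic Zipf plot. We allow it to be multiplied by an unknown factor $1+h(x)$. Precisely, $\cZ(\kappa,\epsilon)$ is the set of all $\bq$ for which some measurable $h$ with $|h|\le\epsilon$ satisfies
\begin{equation}
 \Big|\sum_{x_i>x}q_i-\int_x^\infty(1+h(y))e^{-y}dy\Big|
 \le s_\kappa(x)\ln\kappa\,,\qquad s_\kappa(x)=\sqrt{xe^{-x}/\kappa}\,,
 \label{class}
\end{equation}
for all $x\ge0$. Setting $x=0$ gives $\av h=0$. The right side leaves room for the random fluctuations of the Dirichlet process itself, as we verify in Sec.~\ref{hide}. We want the minimax error
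\[
 R=\inf_{\widehat S}\;\sup_{\bq\in\cZ(\kappa,\epsilon)}
 \big[\E(\widehat S-S)^2\big]^{1/2},
\]
where $\widehat S$ may be randomized and may depend on $\kappa$ and $\epsilon$. Throughout, $\kappa\to\infty$, while $N$ and $\epsilon$ may vary with $\kappa$, subject to
\begin{equation}
 \kappa^{-1/2+c}\le\epsilon\le1/2\qquad\mbox{for a fixed }c>0.
 \label{eps}
\end{equation}
All error terms are uniform over the class, and $C$ denotes constants.

Integrating Eq.~(\ref{class}) by parts, for $f$ continuously differentiable on $(0,\infty)$ we get
\begin{equation}
 \Big|\sum_iq_if(x_i)-\av{(1+h)f}\Big|
 \le\ln\kappa\int_0^\infty|f'|\,s_\kappa\,dx
 \label{parts}
\end{equation}
whenever the right side is finite. In particular,
\begin{equation}
 S=\ln\kappa+C_\gamma-\av{h\ln x}+O(\kappa^{-1/2}\ln\kappa),
 \label{S}
\end{equation}
so $\kappa$ is of order $e^S$. Next, the largest $x_i$ obeys $x_i/\kappa\le2e^{-x_i}+s_\kappa(x_i)\ln\kappa$. For large $\kappa$ this gives the first of the bounds
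\begin{equation}
 \max_ix_i\le\ln\kappa+2\ln\ln\kappa,\qquad
 \sum_iq_ie^{x_i}=O(\ln^3\kappa).
 \label{head}
\end{equation}
The second follows by integrating Eq.~(\ref{class}) against $e^x$ up to $\max x_i$.

Finally, with a sampling rate $\rho>0$ we associate
\begin{equation}
 w=\sqrt{1+\rho},\quad \theta=\frac{\rho}{1+\rho},\quad
 r=\sqrt{\frac{w-1}{w+1}},\quad
 \Lambda=\frac{\ln(\epsilon^2\kappa)}{2\arsinh\rho^{-1/2}}.
 \label{par}
\end{equation}
Then $r^{-2\Lambda}=\epsilon^2\kappa$. Both $w$ and $\Lambda$ increase with $\rho$, and both change by a factor $1+o(1)$ when $\rho$ does. Unless we say otherwise, $\rho=N/\kappa$.

\section{Hiding entropy from the data}
\label{hide}

We first need members of the class. Take $|h|\le\epsilon$ with $\av h=0$. Let $\{y_i\}$ be a Poisson process with intensity $\kappa(1+h(y))e^{-y}dy/y$, and put
\begin{equation}
 q_i=y_i/T,\qquad T=\sum_iy_i.
 \label{prior}
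\end{equation}
For $h=0$ these are the weights of the Dirichlet process \cite{king}. We claim that Eq.~(\ref{class}) holds, with this $h$, with probability $1-o(1)$.

Let $Q(x)=\int_x^\infty(1+h)e^{-y}dy$ and $Z(x)=\kappa^{-1}\sum_{y_i>x}y_i-Q(x)$. The process $Z$ is centered and has independent increments, with variance at most $2ye^{-y}dy/\kappa$. Thus $a=T/\kappa=1+Z(0)=1+O_P(\kappa^{-1/2})$. The difference in Eq.~(\ref{class}) equals
\[
 W(ax)/a+Q(ax)-Q(x),\qquad W(x)=Z(x)-Z(0)Q(x).
\]
For $j\ge1$, Doob's $L^2$ inequality, applied to $Z$ from the right, gives $\E\sup_{[j,j+1]}W^2/s_\kappa^2\le C$. For $x\le1$ we have $|W|\le|Z(x)-Z(0)|+2x|Z(0)|$, and the same inequality, applied from the left, bounds the expected supremum over $[2^{-j-1},2^{-j}]$ by $C2^{-j}$. Summing, $\sup_{x\le3\ln\kappa}|W|/s_\kappa=O_P(\sqrt{\ln\kappa})$. With probability $1-o(1)$, for all $x\le2\ln\kappa$ we also have $s_\kappa(ax)\le2s_\kappa(x)$ and $|Q(ax)-Q(x)|\le2|a-1|xe^{-x}$. This proves the claim in that range. For larger $x$, use $Q\le s_\kappa$ and the fact that $\max y_i\le\frac32\ln\kappa$ with probability $1-o(1)$.

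Now we ask when two such priors produce the same data. Let $\pi_k(y)=e^{-y}y^k/k!$. For a bounded function $H$ define
\begin{equation}
 p_k=\av{\pi_k(\rho x)}=(1-\theta)\theta^k,\qquad
 d_k=\av{H\pi_k(\rho x)},\qquad
 \chi_\rho^2(H)=\sum_{k\ge0}\frac{d_k^2}{p_k}.
 \label{chi}
\end{equation}
Suppose $|H|\le1$ and $\av H=0$, and use Eq.~(\ref{prior}) with $h=\pm\epsilon H$. Set $\rho=\rho_+\equiv(1+1/\ln\kappa)N/\kappa$, and give bin $i$ a Poisson count with mean $\rho y_i$. The total count has mean $\rho\kappa$ and variance $O(N+N^2/\kappa)$. If $N\gg\ln^2\kappa$, it exceeds $N$ with probability $1-o(1)$. The first $N$ observations, in random order, are then independent samples from $\bq$.

The numbers of bins with counts $k+1$, $k\ge0$, are independent Poisson variables with means
\[
 \mu_k^\pm=\frac{\kappa\rho}{k+1}\,(p_k\pm\epsilon d_k).
\]
The Hellinger affinity of their two joint laws is
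\[
 \exp\Big[-\frac12\sum_k\Big(\sqrt{\mu_k^+}-\sqrt{\mu_k^-}\Big)^2\Big]
 \ge\exp\big[-\epsilon^2\kappa\rho\,\chi_\rho^2(H)\big].
\]
To make the labels uninformative, we label the bins by rank and randomly permute so many of the first labels that the other bins are sampled with probability $o(1)$. If the affinity tends to one, the two experiments can now be coupled so that, with probability $1-o(1)$, the $N$ samples agree and both distributions satisfy Eq.~(\ref{class}). On this event the two absolute errors of any estimator add up to at least the difference of the two entropies. Equation~(\ref{S}) then gives the following.

\begin{lemma}
\label{two}
Let $N\gg\ln^2\kappa$, $|H|\le1$, $\av H=0$, and $\epsilon^2N\chi^2_{\rho_+}(H)\to0$. Put $B=\epsilon|\av{H\ln x}|-C\kappa^{-1/2}\ln\kappa$. Then $R\ge(1-o(1))B$. Moreover, every estimator errs by at least $B$, with probability at least $1/2-o(1)$, at some $\bq\in\cZ(\kappa,\epsilon)$.
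\end{lemma}

\section{Are pairs of samples enough?}
\label{steps}

Suppose that $\Lambda$ tends to a limit in $(m,m+1)$ for an integer $m\ge1$. Then $r\to0$ and $\rho\sim4r^2$. Hence $\epsilon^2\kappa\rho^m$, and with it $N$, grows at least as a power of $\kappa$, while $\epsilon^2\kappa\rho^{m+1}\to0$. Define
\begin{equation}
 A_m=\min_{\deg P<m}\av{|\ln x-P(x)|}>0,
\end{equation}
and let $P=\sum_{j<m}a_jx^j$ attain the minimum.

Put $H=\sgn(\ln x-P)$. Since $\ln x-P$ has finitely many zeros, we may differentiate in the coefficients of $P$. This gives $\av{Hx^j}=0$ for $j<m$, and so $\av{H\ln x}=A_m$. Taylor's formula for $e^{-\rho x}$ now gives $|d_k|\le C\rho^m$ for $k<m$, while $|d_k|\le p_k$ for all $k$. Thus $\chi^2_\rho(H)=O(\rho^m)$, and likewise at $\rho_+$. Lemma~\ref{two} yields $R\ge(1-o(1))\epsilon A_m$.

For the converse, let $U_j=\sum_i\binom{n_i}{j}/\binom Nj$ be the fraction of $j$--tuples of samples that lie in a single bin. Disjoint tuples are independent. A fraction $O(N^{-l})$ of the pairs of tuples share $l\ge1$ samples, and both members of such a pair are counted with probability $\sum q_i^{2j-l}$. This is $O(\kappa^{1-2j+l})$ by Eq.~(\ref{parts}). So, for fixed $j$ and any $\rho=N/\kappa$,
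\begin{equation}
 \E\,\kappa^{j-1}U_j=\sum_iq_ix_i^{j-1},\qquad
 \Var(\kappa^{j-1}U_j)\le\frac C\kappa\sum_{l=1}^j\rho^{-l}.
 \label{U}
\end{equation}
The estimator $\ln\kappa-\sum_{j<m}a_j\kappa^jU_{j+1}-\av{\ln x-P}$ therefore has variance $O(\kappa^{-1}\rho^{-m})=o(\epsilon^2)$. By Eq.~(\ref{parts}), its bias is $\av{h(\ln x-P)}+o(\epsilon)$. We have proved the staircase law.

\begin{theorem}
\label{stair}
Assume Eq.~(\ref{eps}). If $\Lambda$ tends to a limit in $(m,m+1)$, $m\ge1$, then $R\sim\epsilon A_m$. For $\epsilon=\kappa^{-o(1)}$ and $N=\kappa^\alpha$, the condition reads $1-\frac1m<\alpha<1-\frac1{m+1}$.
\end{theorem}

Let us place NSB on this staircase. Suppose $\epsilon\to0$ and $\sqrt\kappa/\epsilon\ll N\ll\epsilon\kappa$. Since $\binom n2-\binom n3\le n-1\le\binom n2$ for $n\ge1$, we have
\[
 \tbinom N2U_2-\tbinom N3U_3\le\Delta\le\tbinom N2U_2.
\]
Equations~(\ref{parts}, \ref{U}) then give $\Delta=\frac{N^2}{2\kappa}[1+\av{hx}+o_P(\epsilon)]$. Using $\psi_0(\Delta)=\ln\Delta+O(1/\Delta)$ and Eq.~(\ref{S}), we find
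\begin{equation}
 \widehat S_{\rm NSB}-S=\av{h\,(\ln x-x-v)}+o_P(\epsilon),
 \label{nsberr}
\end{equation}
where the constant $v$ is arbitrary because $\av h=0$. Choose it as the median of $\ln x-x$ under $e^{-x}dx$. Then $H=\sgn(\ln x-x-v)$ is positive exactly on an interval $(a,b)$ with $e^{-a}-e^{-b}=1/2$ and $ae^{-a}=be^{-b}=e^v$. Consequently,
\[
 \int_a^bxe^{-x}dx=(1+a)e^{-a}-(1+b)e^{-b}=\frac12.
\]
So $H$ is orthogonal to $x$ as well as to $1$. For every affine $P$ it follows that
\[
 \av{|\ln x-P|}\ge\av{H\ln x}=\av{|\ln x-x-v|}.
\]
Thus the slope that NSB uses is exactly the optimal one, and the last average is $A_2\approx0.49$. The value $h=\epsilon H$ in Eq.~(\ref{nsberr}) is realized in the class, by Sec.~\ref{hide}. Also, $H$ is not orthogonal to $(x-a)(x-b)$, so $A_3<A_2$. This gives the following.

\begin{theorem}
\label{nsbopt}
Assume Eq.~(\ref{eps}), $\epsilon\to0$, and $\sqrt\kappa/\epsilon\ll N\ll\epsilon\kappa$. Then $|\widehat S_{\rm NSB}-S|\le(A_2+o_P(1))\epsilon$ uniformly on $\cZ(\kappa,\epsilon)$, with equality for some $\bq$. If $\lim\Lambda\in(2,3)$, no estimator satisfies such a bound with a smaller constant, even if it knows $\kappa$. If $\liminf\Lambda>3$, some estimator that knows $\kappa$ does.
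\end{theorem}

For the last statement we discard samples, if needed, and apply Theorem~\ref{stair} with $m=3$. Note that the NSB error bar in this regime is about $\sqrt{2\kappa}/N=o(\epsilon)$, much less than the worst error.

\section{Calculation of the error when the steps merge}
\label{calc}

From now on $\ln N/\ln\kappa\to1$, and $\rho$ is any rate within a constant factor of $N/\kappa$. Then $\Lambda\to\infty$, while $\Lambda$, $w$, and $\rho^{\pm1}$ are all $\kappa^{o(1)}$. We will approximate $\ln x$ by a function $G$, bound the cost of estimating $G$, and then build a perturbation which shows that the remainder is unavoidable.

\paragraph{Approximating the logarithm.}
We use standard formulas for the Laguerre polynomials \cite[Ch.~V]{szego}. For an integer $\ell\ge2$, let $\nu=4\ell+3$ and $\sigma^2=2w\nu$, and define
\begin{equation}
 \Omega(x)=e^{-(w-1)x}\frac{L_\ell^{(1/2)}(2wx)}{L_\ell^{(1/2)}(0)},\qquad
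 D(x)=\Omega(x)\int_0^\infty\frac{ds}{(x+s)\Omega(-s)},
\end{equation}
and $G(x)=\ln x+D(x)$. Substituting $x=t^2/\sigma^2$ and $s=y^2/\sigma^2$, we get
\begin{equation}
 D(x)e^{-x}dx=\frac{2}{\sigma^2}Y(t)J(t)\,dt,
 \label{YJ}
\end{equation}
\[
 Y(t)=te^{-x}\Omega(x),\qquad
 J(t)=\int_0^\infty\frac{2y\,dy}{(t^2+y^2)\,\Omega(-y^2/\sigma^2)}.
\]
Let $\ell\to\infty$. The following limits are uniform in $w\ge1$. The explicit series
\begin{equation}
 \Omega(-y^2/\sigma^2)=e^{(w-1)y^2/\sigma^2}
 \sum_{j=0}^\ell\frac{4^j\,\ell!}{\nu^j(\ell-j)!}\,\frac{y^{2j}}{(2j+1)!}
 \label{series}
\end{equation}
tends to $\sinh y/y$ and is at least $(1+y^4)/C$. Hence $J$ converges pointwise, and $J\le C\min(t^{-1},t^{-2})$.

The function $Y$ is a rescaled Hermite function. It solves
\[
 Y''+(1-t^2/\nu^2)Y=0,\qquad Y(0)=0,\quad Y'(0)=1,
\]
so $Y(t)\to\sin t$. The quantity $Y'^2+(1-t^2/\nu^2)Y^2$ is nonincreasing, which gives $|Y|\le\min(t,2)$ for $t\le\nu/2$. We also have
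\[
 \int_0^\infty u^{1/2}e^{-u}L_\ell^{(1/2)}(u)^2du
 =\frac{\Gamma(\ell+3/2)}{\ell!}=\Gamma(3/2)L_\ell^{(1/2)}(0),
\]
and the three term recurrence shows that the mean of $u$ under this integrand is $\nu/2$. With $u=t^2/\nu$, these facts give $\int(1+t^2/\nu^2)Y^2dt=O(\nu)$. So $\int|Y|\,dt=O(\nu)$ by the Cauchy--Schwarz inequality, and $t>\nu/2$ contributes $O(1/\nu)$ to $\int|Y|J\,dt$. Dominated convergence on the remaining range proves
\begin{equation}
 2YJ\to\Phi\ \mbox{ in }L^1(0,\infty),\qquad
 \Phi(t)=\sin t\int_0^\infty\frac{4y^2\,dy}{(t^2+y^2)\sinh y}.
 \label{Phi}
\end{equation}
The series $\sgn\sin t=\frac4\pi\sum_{j\ \rm odd}\sin(jt)/j$ has bounded partial sums, and $\int_0^\infty\cos(jt)(t^2+y^2)^{-1}dt=\pi e^{-jy}/(2y)$. Therefore
\[
 \int_0^\infty\frac{|\sin t|\,dt}{t^2+y^2}
 =\frac{2\sinh y}{y}\sum_{j\ \rm odd}\frac{e^{-jy}}j,\qquad
 \int_0^\infty|\Phi|\,dt=8\sum_{j\ \rm odd}\frac1{j^3}=7\zeta(3).
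\]
Returning to Eq.~(\ref{YJ}), we obtain
\begin{equation}
 \av{|D|}=\frac{7\zeta(3)+o(1)}{\sigma^2},\qquad
 \av{x|D|}\le\frac C{\sigma^4}\int|Y|\,dt\le\frac C{\sigma^2}.
 \label{Dnorm}
\end{equation}

\paragraph{The cost of estimating $G$.}
The Laguerre generating function gives, for complex $x$,
\[
 e^{-wx}L_\ell^{(1/2)}(2wx)=\frac1{2\pi i}\oint_{|z|=r}
 \frac{e^{-xw(1+z)/(1-z)}}{(1-z)^{3/2}}\,\frac{dz}{z^{\ell+1}}.
\]
With $r$ from Eq.~(\ref{par}), the point $w(1+z)/(1-z)$ runs over the circle with center $1+\rho$ and radius $w\sqrt\rho$. Also $1-r\ge1/(2w)$ and $L_\ell^{(1/2)}(0)\ge1$. Thus
\[
 |\Omega(x)|\le Cw^{3/2}r^{-\ell}e^{V(x)},\qquad
 V(x)=w\sqrt\rho\,|x|-\rho\,{\rm Re}\,x\ge0,
\]
and $V$ has Lipschitz constant at most $2w^2$. Now write
\begin{equation}
 G(x)=\int_0^\infty\Big[\frac1{1+s}-\frac{1-\Omega(x)/\Omega(-s)}{x+s}\Big]ds.
 \label{Gint}
\end{equation}
The integrand is entire in $x$, and $\Omega(-s)\ge1+s$ by Eq.~(\ref{series}). For $|x+s|\ge w^{-2}$ the integrand is at most $Cw^4r^{-\ell}e^{V(x)}$ in modulus. The maximum principle extends this to $|x+s|<w^{-2}$. We use this bound for $s\le2|x|+1$. For larger $s$ we use the bound $2(1+|x|+|\Omega(x)|)/s^2$. It follows that $G$ is entire and
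\begin{equation}
 |G(x)|+|G'(x)|\le\kappa^{o(1)}r^{-\ell}(1+|x|)e^{V(x)},
 \label{Gbound}
\end{equation}
where $G'$ is bounded by Cauchy's estimate on a circle of radius $w^{-2}$. Expand $e^{\rho x}G(x)$ in a power series, and apply Cauchy's estimate on $|x|=(k+1)/(w\sqrt\rho)$ together with Stirling's formula. The result is
\begin{equation}
 G(x)=\sum_{k\ge0}g_k\pi_k(\rho x),\qquad
 |g_k|\le\kappa^{o(1)}r^{-\ell}(k+1)^{3/2}\theta^{-k/2},
 \label{gk}
\end{equation}
with real $g_k$ and uniformly in $k$.

\paragraph{An invisible perturbation.}
Let $\phi_j(x)=\sqrt{2w}\,e^{-wx}L_j(2wx)$, an orthonormal system in $L^2(dx)$. The Hille--Hardy formula states that
\[
 \sum_jz^jL_j(u)L_j(v)=\frac{e^{-(u+v)z/(1-z)}}{1-z}\,
 I_0\Big(\frac{2\sqrt{uvz}}{1-z}\Big).
\]
Taking $z=r^2$, we find
\begin{align*}
 e^{-x-y}\sum_k\frac{\pi_k(\rho x)\pi_k(\rho y)}{p_k}
 &=w^2e^{-w^2(x+y)}I_0(2w\sqrt{\rho xy})\\
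 &=\frac w{w+1}\sum_jr^{2j}\phi_j(x)\phi_j(y).
\end{align*}
So, for bounded $H$ of compact support,
\begin{equation}
 \chi_\rho^2(H)=\frac w{w+1}\sum_jr^{2j}\Big(\int H\phi_j\,dx\Big)^2.
 \label{diag}
\end{equation}
We therefore want an $H$ that is orthogonal to about $\Lambda$ of the $\phi_j$, is bounded by one, and follows the sign of $D$ near the origin.

Fix a real polynomial $F$ with $F(0)=0$ such that ${\rm Im}\,F(e^{it})$ is a Fej\'er mean of $\sgn\sin t$. Then $|{\rm Im}\,F|\le1$ on the unit circle. For a large integer $M$, let $b=\lceil M^{3/4}\rceil$. Parametrize $[0,2M/w]$ by $wx=M(1-\cos\varphi)$, $0\le\varphi\le\pi$, and set
\begin{equation}
 H(x)=\cos^{2b}(\varphi/2)\;{\rm Im}\big[e^{iM(\sin\varphi-\varphi)}F(e^{2iM\varphi})\big],
 \label{H}
\end{equation}
with $H=0$ for $x>2M/w$. This function has the three properties we need.

First, with $z=e^{i\varphi}$,
\[
 He^{-wx}=e^{-M}\cos^{2b}(\varphi/2)\,{\rm Im}\big[e^{Mz}z^{-M}F(z^{2M})\big].
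\]
The imaginary part is a sine series with frequencies at least $M$. On the other hand, $\cos^{2b}(\varphi/2)\,x^j\,dx/d\varphi$ is a sine polynomial of degree $b+j+1$. Hence
\begin{equation}
 \int H\phi_j\,dx=0\qquad\mbox{for }j<M-b-1.
 \label{orth}
\end{equation}
Second, $|H|\le e^{-b\varphi^2/4}(1+CM\varphi^3)\le1+O(M^{-1/8})$. Third, suppose $M/\ell\to\tau^2$. At $x=t^2/\sigma^2$ with fixed $t$ we have $2M\varphi\to\tau t$, so $H\to{\rm Im}\,F(e^{i\tau t})$. By Eqs.~(\ref{YJ}, \ref{Phi}),
\begin{equation}
 \sigma^2\av{HD}\to\int_0^\infty\Phi(t)\,{\rm Im}\,F(e^{i\tau t})\,dt.
 \label{HD}
\end{equation}

\paragraph{The lower bound.}
Take $\rho=\rho_+$, fix $\eta\in(0,1/2)$, and let $\ell=\lfloor(1-\eta)\Lambda\rfloor$ and $M=\lceil(1+\eta)\Lambda\rceil$. Equations~(\ref{diag}, \ref{orth}) and $\int H^2dx=O(M)$ give
\begin{equation}
 \chi^2\equiv\chi_\rho^2(H)\le(\epsilon^2\kappa)^{-1-\eta+o(1)},\qquad
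 \mbox{while}\quad r^{-2\ell}\le(\epsilon^2\kappa)^{1-\eta}.
 \label{small}
\end{equation}
Consider $\av{HG}=\sum g_kd_k$. Always $\theta^{-k/2}|d_k|\le\chi$. For $k>k_0\equiv2e^2M\sqrt\rho+\ln\kappa$, the support of $H$ also gives
\[
 \theta^{-k/2}|d_k|\le2(2M\sqrt\rho)^k/k!\le2e^{-k}.
\]
Since $k_0=\kappa^{o(1)}$, Eq.~(\ref{gk}) implies
\[
 |\av{HG}|\le\kappa^{o(1)}r^{-\ell}(\chi+\kappa^{-1}).
\]
By Eqs.~(\ref{eps}, \ref{small}) this is at most a negative power of $\kappa$, and so it is $o(\sigma^{-2})$. Thus $\av{H\ln x}=-\av{HD}+o(\sigma^{-2})$.

It remains to center $H$. We have $|\av H|=|\sum d_k|\le\chi=o(\sigma^{-2})$ and $\chi_\rho^2(H-\av H)=\chi^2-\av H^2$. So Lemma~\ref{two} applies to $H-\av H$ divided by a suitable factor $1+o(1)$. As $\sigma^2\sim8(1-\eta)w\Lambda$, it gives
\[
 \liminf\frac{8w\Lambda R}{\epsilon}\ge
 \frac1{1-\eta}\int_0^\infty\Phi(t)\,{\rm Im}\,F(e^{i\tau t})\,dt,\qquad
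 \tau^2=\frac{1+\eta}{1-\eta}.
\]
Let $\eta\to0$, and then let the order of the Fej\'er mean grow. The integral tends to $\int|\Phi|=7\zeta(3)$. Replacing $\rho_+$ by $N/\kappa$, we conclude that
\begin{equation}
 R\ge(1-o(1))\,\frac{7\zeta(3)\,\epsilon}{8w\Lambda}.
 \label{lower}
\end{equation}

The same functions give the heights of the late steps in Theorem~\ref{stair}. Take $w=1$, $\ell=m$, and $M=m+\lceil m^{4/5}\rceil$. Then $G$ in Eq.~(\ref{Gint}) is a polynomial of degree less than $m$, and for large $m$ Eq.~(\ref{orth}) gives $\av{HP}=0$ for all such polynomials $P$. So $|\av{HD}|/\sup|H|\le A_m\le\av{|D|}$, and Eqs.~(\ref{Dnorm}, \ref{HD}) yield
\[
 A_m\sim\frac{7\zeta(3)}{8m},\qquad m\to\infty.
\]

\section{Unknown $\kappa$}

The bound in Eq.~(\ref{lower}) holds even when $\kappa$ is known. But $\kappa$ is an effective cardinality, and we would rather not assume it. We now approach the bound, still for $\ln N/\ln\kappa\to1$, with an estimator that is given only $\epsilon$.

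Fix $\eta\in(0,1/2)$ and an integer $j\ge12/\eta$. Set aside $2\lceil\ln N\rceil+1$ blocks of $\lfloor N/\ln^3N\rfloor$ samples, and let $\bar U$ be the median of their values of $U_{j+1}$. By Eqs.~(\ref{parts}, \ref{U}) and Chebyshev's inequality, a block violates $|\kappa^jU_{j+1}/j!-1|\le3\epsilon/2$ with probability at most $\kappa^{-2c+o(1)}$. The median therefore violates it with probability smaller than any power of $\kappa$. Outside this event,
\begin{equation}
 \kappa'=\big[(1-3\epsilon/2)\,j!/\bar U\big]^{1/j}
 \quad\mbox{satisfies}\quad
 1\le a\equiv\kappa/\kappa'\le(1+12\epsilon)^{1/j}\le1+\eta\epsilon.
\end{equation}
We condition on such a value of $\kappa'$. The bounds below are uniform in it.

From the remaining samples, take a Poisson number with mean $N'=N(1-1/\ln N)$. The chance that too few remain is also smaller than any power of $\kappa$, and for now we treat the supply as unlimited. The counts $n_i$ are then independent Poisson variables with means $\rho x_i/a$, where now $\rho=N'/\kappa'$. Evaluate Eq.~(\ref{par}) with this $\rho$ and with $\kappa'$, put $\ell=\lfloor(1-\eta)\Lambda\rfloor$, and define
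\begin{equation}
 \widehat S=\ln\kappa'+\av D-\frac1{N'}\sum_{n_i>0}n_i\,g_{n_i-1}.
 \label{est}
\end{equation}

Since $\theta^{-k}\pi_k(\rho x)=e^x\pi_k(w^2x)$ and $a\ge1$, Eqs.~(\ref{gk}, \ref{head}) give
\begin{align*}
 \Var\widehat S&\le\frac1{N'}\sum_iq_i\sum_k(k+1)g_k^2\,\pi_k(\rho x_i/a)\\
 &\le\kappa^{-1+o(1)}r^{-2\ell}\sum_iq_ie^{x_i}(1+w^2x_i)^4
 \le\epsilon^2\kappa^{-2c\eta+o(1)}.
\end{align*}
This is $o(\epsilon^2\sigma^{-4})$.

The term subtracted in Eq.~(\ref{est}) has mean $\sum q_iG(x_i/a)$, while $S=\ln\kappa'-\sum q_i\ln(x_i/a)$. So the bias is $\av D-\sum q_iD(x_i/a)$. For real $x\ge0$ we have $V(x)\le(\frac12-\frac1{8w^2})x$. Hence Eqs.~(\ref{parts}, \ref{Gbound}) let us replace the sum by an integral, with error $\kappa^{-1/2+o(1)}r^{-\ell}=o(\epsilon\sigma^{-2})$. After rescaling $x$,
\[
 \E\widehat S-S=
 \big\langle D(x)\big[1-a(1+h(ax))e^{-(a-1)x}\big]\big\rangle+o(\epsilon\sigma^{-2}).
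\]
The square bracket is at most $a\epsilon+(a-1)(1+x)$ in modulus. By Eq.~(\ref{Dnorm}),
\[
 |\E\widehat S-S|\le\big(7\zeta(3)+C\eta+o(1)\big)\,\epsilon/\sigma^2,
\]
with an absolute constant $C$. Here $\sigma^2\sim8(1-\eta)w\Lambda$. Since $\rho\ge(1-o(1))N/\kappa$ and $\ln(\epsilon^2\kappa')\sim\ln(\epsilon^2\kappa)$, the product $w\Lambda$ is at least $1-o(1)$ times its value in Eq.~(\ref{lower}).

Finally, output zero whenever the procedure is undefined, and clip the result to $[0,2\ln N]$. By Eq.~(\ref{S}) this interval contains $S$ for large $\kappa$. Clipping thus does not increase the error, and it makes the contributions of the two rare events negligible. As $\eta$ is arbitrary, we have matched Eq.~(\ref{lower}).

\begin{theorem}
\label{main}
Assume Eq.~(\ref{eps}) and $\ln N/\ln\kappa\to1$. Then
\begin{equation}
 R\sim\frac{7\zeta(3)}{4}\;
 \frac{\epsilon\,\arsinh\sqrt{\kappa/N}}{\sqrt{1+N/\kappa}\;\ln(\epsilon^2\kappa)}.
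 \label{result}
\end{equation}
For every $\eta>0$ there is an estimator, using $\epsilon$ but neither $\kappa$ nor the cardinality, whose root mean square error on $\cZ(\kappa,\epsilon)$ is at most $(1+\eta+o(1))R$.
\end{theorem}

Within this range, for $N\ll\kappa$ Eq.~(\ref{result}) becomes $\frac78\zeta(3)\,\epsilon\ln(\kappa/N)/\ln(\epsilon^2\kappa)$, which continues the staircase. For $N\gg\kappa$ it becomes $\frac74\zeta(3)\,\epsilon\kappa/[N\ln(\epsilon^2\kappa)]$, which has the form of the rate in Refs.~\cite{wy,jvhw} with $\kappa$ in place of $K$. Since $R$ does not increase with $N$, Theorems~\ref{stair} and \ref{main} also show that, for fixed $\epsilon$, $R\to0$ if and only if $\liminf\ln N/\ln\kappa\ge1$.

\section{Conclusion}

We have determined how well entropy can be inferred when the Zipf plot assumed by NSB is nearly correct. For $N=\kappa^\alpha$ with $1/2<\alpha<2/3$ and slowly vanishing $\epsilon$, the closed form NSB estimate has the smallest possible worst case error in probability, about $0.49\,\epsilon$, though its error bar is much smaller than that. For $2/3<\alpha<1$ its worst error stays the same, while the optimal one descends through the values $\epsilon A_m$, so the possible gain over NSB is unbounded as $\alpha\to1$. For $N=\kappa^{1+o(1)}$ the optimum is given by Eq.~(\ref{result}), and it can be approached without knowing the cardinality or $\kappa$.

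All of these statements are asymptotic. We have not treated the jumps of the staircase, where $\Lambda$ tends to an integer, or sample sizes beyond $\kappa^{1+o(1)}$. On the staircase, apart from the case covered by Theorem~\ref{nsbopt}, our optimal estimators use $\kappa$.

\end{document}
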